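# Linearization Algorithms with the Optimal Constant for Fully Composite Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many Jacobians are needed, leading constant included, to minimize a convex fully composite objective with $n$ smooth components. The best known error bound after $N$ Jacobians is Nesterov's $2LR^2/N^2$. The factor 2 has been removed for smooth and for additive composite objectives, but not for the maximum of smooth functions. We give a method with error $(1+o(1))LR^2/N^2$ for fully composite problems whenever $\ln n=o(N)$. For ill-conditioned strongly convex problems, the same construction doubles the exponent of the classical linear rate. Both constants are optimal. The method treats the problem as additive composite while its multipliers are stable, and converts every large change of the multipliers into progress.

## 1. Introduction

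We study the fully composite problem

$$\varphi^\star=\min_{x\in\mathcal X}\big[\varphi(x):=F(f(x),x)\big]. \tag{1}$$

The compact convex set $\mathcal X\subset\mathbb R^d$ and the convex, monotone, possibly non-smooth function $F$ are known. The mapping $f=(f_1,\dots,f_n)$ has smooth convex components and is accessed through its values and Jacobians. As in Vladarean et al. (2023), we regard these evaluations as the expensive operation.

Accelerated methods that linearize $f$ and keep $F$ intact have error at most $2LR^2/N^2$ after $N$ Jacobians. Here $L$ is the composite smoothness constant and $R$ bounds the initial distance to a solution. The order $N^{-2}$ is optimal. For a single smooth function, however, the Optimized Gradient Method (OGM) of Kim and Fessler (2016) replaces the constant 2 by 1. *Does this gain survive composition with $F$?*

There is a reason to doubt it. OGM gains by comparing consecutive gradients of one function. A linearization step for (1) uses the gradient of $\langle\lambda,f\rangle$, where $\lambda$ is a subgradient of $F$, and this multiplier can change completely from one step to the next. We show that the gain nevertheless survives, unless $n$ is at least exponential in $N$. Our contributions are the following.

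- For convex problems, we obtain the error $\big(1+O((\ln(n+1)/N)^{1/15})\big)LR^2/N^2$. This determines the leading constant of the minimax error whenever $\ln n=o(N)$.
- For $\sigma$-strongly convex problems with $\ln(n+1)=o(\sqrt{L/\sigma})$, the distance to the solution is at most $9R\exp(-(1-o(1))N\sqrt{\sigma/L})$. This exponent is optimal, and it halves the classical number of Jacobians at high accuracy.

An example in Section 5 shows that some restriction on $n$ is needed.

**Related Work.** Nesterov (1983) already treated convex compositions of smooth functions. Section 2.3 of Nesterov (2018) covers max-type problems, with exponent $\frac12N\sqrt{\sigma/L}$ for the distance in the strongly convex case. Accelerated methods for more general compositions were given by Drusvyatskiy and Paquette (2019) and Doikov and Nesterov (2022). Vladarean et al. (2023) implement acceleration with a generalized linear minimization oracle. We know of no guarantee for (1) with a constant below 2.

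Optimal constants are known when the smooth part is a single function. OGM originates in the work of Drori and Teboulle (2014), and Drori (2017) proved that it is exactly optimal. The strongly convex counterparts are due to Van Scoy et al. (2018), Taylor and Drori (2023) and Drori and Taylor (2022).

Closest to our work are the extensions to additive objectives $f_1+h$: OptISTA (Jang et al., 2023), the reductions of Bok and Altschuler (2025), and the strongly convex method of Upadhyaya et al. (2026). In all of them the multiplier is constant.

| Reference | Objective | Leading error term |
|---|---|---|
| Kim and Fessler (2016) | smooth | $LR^2/N^2$ |
| Jang et al. (2023) | additive composite | $LR^2/N^2$ |
| Nesterov (1983); Doikov and Nesterov (2022) | fully composite | $2LR^2/N^2$ |
| **This work** | fully composite, $\ln n=o(N)$ | $LR^2/N^2$ |

We borrow two further tools: entropic smoothing (Nesterov, 2005) and the damping of an accelerated step (Carmon et al., 2022). The local stability of softmax weights was used for a different purpose by Carmon et al. (2021).

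**Notation.** The norm $\|\cdot\|$ is Euclidean, $\mathbf 1$ is the all-ones vector, and $\omega:=\ln(n+1)$. Vector inequalities and positive parts are componentwise. The linearization of a function or mapping $g$ at $z$ is $g^z(x):=g(z)+\nabla g(z)(x-z)$. A convex function $g$ on $\mathbb R^d$ with 1-Lipschitz gradient is called *1-smooth*. It satisfies (Nesterov, 2018, Theorem 2.1.5)

$$\tfrac12\|\nabla g(x)-\nabla g(z)\|^2\le g(x)-g^z(x)\le\tfrac12\|x-z\|^2. \tag{2}$$

## 2. Problem Setup, Assumptions and Examples

We are given $x_0\in\mathcal X$ and $R>0$ such that $\|x_0-x^\star\|\le R$ for some solution $x^\star$.

**Assumption 1.** Each $f_i$ is convex on $\mathbb R^d$ and has an $L_i$-Lipschitz gradient, with $L_i>0$. We write $\mathbf L=(L_1,\dots,L_n)$.

**Assumption 2.** The function $F:\mathbb R^n\times\mathcal X\to\mathbb R$ is jointly convex, uniformly continuous, and non-decreasing in its first argument. For some $L>0$,

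$$F(u+t\mathbf L,x)\le F(u,x)+tL\qquad\text{for all }u,\ x\text{ and }t\ge0. \tag{3}$$

**Assumption 3** (Theorem 4.3 only). The function $F(u,x)-\frac\sigma2\|x\|^2$ is jointly convex, with $\sigma>0$.

For the subhomogeneous functions of Vladarean et al. (2023), inequality (3) holds with their constant $L=\sup_xF(\mathbf L,x)$. We add two requirements to their setting. One is uniform continuity, whose modulus enters no bound. The other is that $f$ be convex and smooth on all of $\mathbb R^d$, as in the analyses of OGM and OptISTA.

**Example 1.** The maximum of $n$ convex functions with $L$-Lipschitz gradients, plus a continuous convex regularizer $h$, corresponds to $F(u,x)=\max_iu_i+h(x)$. If the functions are $\sigma$-strongly convex, moving $\frac\sigma2\|x\|^2$ from them into $h$ gives Assumption 3.

**Example 2.** The exact penalty $F(u,x)=u_1+\rho\max\{0,u_2,\dots,u_n\}$ satisfies Assumption 2 with $L=L_1+\rho\max_{i\ge2}L_i$.

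A *call* returns $f(z)$ and $\nabla f(z)$ at a point $z\in\mathbb R^d$. We count only calls, and auxiliary problems built from $F$, $\mathcal X$ and earlier answers are solved exactly. Let $\mathcal E(N,n)$ be the minimax value of $(\varphi(\hat x)-\varphi^\star)/(LR^2)$. The infimum is over deterministic methods that make at most $N$ calls and output $\hat x\in\mathcal X$. The supremum is over problems with $n$ components in any dimension.

By rescaling each $f_i$ and $\varphi$, **we assume $L_i=L=1$ in the algorithms and proofs**. An outer function is *admissible* if it satisfies Assumption 2 with $\mathbf L=\mathbf 1$ and $L=1$.

Our methods start with the classical scheme. Let $y_0=x_0$, $t_0=0$ and $t_k=\frac12\big(1+\sqrt{1+4t_{k-1}^2}\big)$. Then $\frac{k+1}2\le t_k\le k$ for $k\ge1$, and $t_k\sim k/2$. The iteration is

$$\begin{aligned}z_k&=y_{k-1}+(x_{k-1}-y_{k-1})/t_k,\\ x_k&=\operatorname*{argmin}_{x\in\mathcal X}\big\{t_kF(f^{z_k}(x),x)+\tfrac12\|x-x_{k-1}\|^2\big\},\\ y_k&=y_{k-1}+(x_k-y_{k-1})/t_k.\end{aligned} \tag{4}$$

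Its standard guarantee, recalled in Appendix A, is

$$t_k^2\big(\varphi(y_k)-\varphi(w)\big)+\tfrac12\|x_k-w\|^2\le\tfrac12\|x_0-w\|^2,\qquad w\in\mathcal X. \tag{5}$$

## 3. The Block Method

A *state* is a triple $(A,y,x)$ with $A>0$ and $y,x\in\mathcal X$. In (5) the weight is $A=t_k^2$, and one call increases it by about $\sqrt A$. Our aim is an increase of about $\sqrt{2A}$.

We work in blocks of $B\ge11$ steps. Put $\theta=1/B$ and $\varepsilon=1/(64B^5)$. Given $A$, define

$$(\alpha_j,a_j^2)=\begin{cases}\big(1,\ (1-\theta)A\big),&j\in\{1,B\},\\[2pt] \Big(\dfrac{1+\theta}2,\ \dfrac{2(1-2\theta)}{1+\theta}A\Big),&1<j<B,\end{cases}$$

with $a_j>0$. Let $A_j=A+a_1+\dots+a_j$, $W=\sum_ja_j$ and $A^+=A+W$. Since $\frac{1-2\theta}{1+\theta}\ge1-3\theta$,

$$(B-5)\sqrt{2A}\le W\le B\sqrt{2A}. \tag{6}$$

**Additive Problems.** Let $g$ be 1-smooth, and let $h$ be convex and continuous on $\mathcal X$. Indices inside a block are local to that block.

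> **Algorithm 1: Block$(g,h,A,y,x)$**
>
> Set $(y_0,x_0)=(y,x)$. For $j=1,\dots,B$:
> 1. $z_j=(A_{j-1}y_{j-1}+a_jx_{j-1})/A_j$.
> 2. $x_j=\operatorname{argmin}_{w\in\mathcal X}\{a_j(g^{z_j}+h)(w)+\frac12\|w-x_{j-1}\|^2\}$.
> 3. $\bar x_j=x_{j-1}+\alpha_j(x_j-x_{j-1})$ and $y_j=(A_{j-1}y_{j-1}+a_j\bar x_j)/A_j$.

The inner steps are longer than in (4), and they average points close to the midpoints of consecutive proximal iterates. This reproduces the gain of OptISTA in a form that can start and stop at any state.

By optimality of $x_j$, the vector $s_j=(x_{j-1}-x_j)/a_j-\nabla g(z_j)$ is a subgradient of $h$ on $\mathcal X$ at $x_j$. Define

$$\ell_j(w)=g^{z_j}(w)+h(x_j)+\langle s_j,w-x_j\rangle,\qquad\Delta=\max_j\|x_j-x\|.$$

**Lemma 3.1.** *For every $w\in\mathcal X$,*

$$\begin{aligned}&A^+(g+h)(y_B)+\tfrac12\|x_B-w\|^2+\frac{\Delta^2}{4B^2}+A_{B-1}(g-g^{z_B})(y_{B-1})\\&\qquad\le A(g+h)(y)+\sum_ja_j\ell_j(w)+\tfrac12\|x-w\|^2.\end{aligned}$$

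**Nearly Additive Problems.** Now let $\psi(w)=H(f(w),w)$, where $H$ is admissible and, for some $\bar\lambda\in\mathbb R^n$,

$$H(u+v,w)\le H(u,w)+\langle\bar\lambda,v\rangle+\varepsilon\|v\|_\infty\qquad\text{for all }u,v,w. \tag{7}$$

All multipliers of $H$ are then within $\ell_1$-distance $\varepsilon$ of $\bar\lambda$. The kinks of $\psi$ can still be arbitrarily sharp, because we do not bound $\nabla f$.

> **Algorithm 2: CorrectedBlock$(H,A,y,x)$**
> 1. Set $c=(Ay+Wx)/A^+$ and $e=f-f^c$. Choose $\lambda\in\partial_uH(f^c(y),y)$.
> 2. Run Block with $g=\langle\lambda,e\rangle$ and $h(w)=H(f^c(w),w)$.
> 3. For each $j$, choose $\lambda_j\in\partial\Gamma_j(0)$, where $\Gamma_j(v)=\min_{w\in\mathcal X}\{H(f^c(w)+v,w)-\langle s_j,w\rangle\}$.
> 4. Set $\nu_j=(\lambda-\lambda_j)_+$ and form the affine function $r=\sum_ja_j\langle\nu_j,e^{z_j}\rangle$.
> 5. Return $y^+=y_B$ and the projection $x^+$ of $x_B+\nabla r$ onto $\mathcal X$.

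This uses $B+1$ calls, all in $\mathcal X$. The functions $\ell_j$ need not lie below $\psi$, and the shift by $\nabla r$ repairs this. The repair is cheap because $c$ is the predicted *end* of the block, which gives the main error term a favorable sign.

**Lemma 3.2.** *Let $\bar x=\sum_ja_j\bar x_j/W$, so that $A^+y^+=Ay+W\bar x$. For every $w\in\mathcal X$,*

$$A^+\psi(y^+)+\tfrac12\|x^+-w\|^2+\frac{\|\bar x-x\|^2}{8B^2}\le A\psi(y)+W\psi(w)+\tfrac12\|x-w\|^2.$$

## 4. The Accelerated Method

For a convex function $S:\mathbb R^n\to\mathbb R$, write $(F\square S)(u,x)=\inf_v\{F(u-v,x)+S(v)\}$. For $\mu>0$, define

$$S_\mu(v)=\mu\ln\Big(1+\sum_i\exp(v_i/\mu)\Big),\qquad F_\mu=F\square S_\mu,\qquad\varphi_\mu(x)=F_\mu(f(x),x).$$

Appendix A.3 shows that $F_\mu$ is admissible, has a continuous partial gradient $\nabla_uF_\mu$, is non-decreasing in $\mu$, and satisfies

$$F\le F_\mu\le F+\mu\omega. \tag{8}$$

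One round confines the multipliers to a small ball and runs a corrected block. It then retreats, if necessary, to a point where the confinement has no effect.

> **Algorithm 3: Round$(F,\mu,A,y,x)$**
> 1. Set $\bar\lambda=\nabla_uF_\mu(f(y),y)$ and $H=F_\mu\square(\langle\bar\lambda,\cdot\rangle+\varepsilon\|\cdot\|_\infty)$.
> 2. Compute $(y^+,x^+)=$ CorrectedBlock$(H,A,y,x)$.
> 3. For $\tau\in[0,1]$, define $\lambda(\tau)=\nabla_uF_\mu(u(\tau),y(\tau))$, where
> $$(u(\tau),y(\tau))=\frac{(1-\tau)A\,(f(y),y)+\tau A^+(f(y^+),y^+)}{A+\tau W}.$$
> 4. If $\|\lambda(1)-\bar\lambda\|_1\le\varepsilon$, take $\tau=1$. Otherwise take $\tau$ with $\|\lambda(\tau)-\bar\lambda\|_1=\varepsilon$.
> 5. Return $(A',y',x')=(A+\tau W,\ y(\tau),\ (1-\tau)x+\tau x^+)$.

**Proposition 4.1.** *For admissible $F$, a round is well defined and uses $B+3$ calls. With $\bar x$ as in Lemma 3.2, we have $A'y'=Ay+\tau W\bar x$ and, for every $w\in\mathcal X$,*

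$$\begin{aligned}&A'\varphi_\mu(y')+\tfrac12\|x'-w\|^2+\frac{\tau\|\bar x-x\|^2}{8B^2}+\frac{(1-\tau)A\mu\varepsilon^2}2\\&\qquad\le A\varphi_\mu(y)+\tau W\varphi_\mu(w)+\tfrac12\|x-w\|^2.\end{aligned} \tag{9}$$

The last term on the left pays for the retreat. Discarding a fraction $1-\tau$ of a block lowers the potential by a proportional amount, so little can be discarded in total.

**Convergence on Convex Problems.** Given $N$, set $\mu=R^2/(BN^2\omega)$ and $N_0=\lceil N/B\rceil$. Run $N_0$ steps of (4) on $\varphi_\mu$. From the state $(t_{N_0}^2,y_{N_0},x_{N_0})$, run $K=\lfloor(N-N_0)/(B+3)\rfloor$ rounds and output the last $y$.

**Theorem 4.2.** *Let Assumptions 1 and 2 hold, and let $N\ge(2B)^{15}\ln(n+1)$. The method makes at most $N$ calls, and*

$$\varphi(y)-\varphi^\star\le\Big[\Big(1-\frac6B\Big)^{-4}+\frac1B\Big]\frac{LR^2}{N^2}.$$

Taking the largest permitted $B$, or using (5) if there is none, gives

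$$N^2\mathcal E(N,n)\le1+O\big((\ln(n+1)/N)^{1/15}\big).$$

Drori (2017) proved that the minimax error for one smooth convex function in dimension $d\ge N+1$ equals $2LR^2/\big(1+\sqrt{1+8t_N^2}\big)^2\sim LR^2/N^2$. This is the case $F(u,x)=u_1$ of (1), with $\mathcal X$ the ball of radius $R$ around $x_0$. Therefore

$$N^2\,\mathcal E(N,n)\to1\qquad\text{whenever }N\to\infty\text{ and }\ln n=o(N).$$

**Convergence on Strongly Convex Problems.** Let $q=\sigma/L$. Fix $A=1/(2q)$, let $W$ be the corresponding block weight, and put $\gamma=W/A$. Run $N_0=\lceil\sqrt{2/q}\rceil$ steps of (4) on $\varphi$ to obtain $(y,x)$, and set $\rho=R^2$. Then repeat the following $K=\lfloor(N-N_0)/(B+3)\rfloor$ times:

1. Set $\mu=\rho/(AB\omega)$ and $\tilde F(u,w)=F(u,w)-\frac q2\|w-x\|^2$.
2. Replace $(y,x)$ by the points returned by Round$(\tilde F,\mu,A,y,x)$, keeping $A$ unchanged.
3. Replace $\rho$ by $\rho\exp(-(1-2/B)\gamma)$.

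The output is the last $x$, or $x_0$ if $N<N_0$.

**Theorem 4.3.** *Let Assumptions 1–3 hold, and let $\sqrt{L/\sigma}\ge(2B)^{15}\ln(n+1)$. For every $N$, the method makes at most $N$ calls, and*

$$\|x-x^\star\|\le9R\exp\Big(-\Big(1-\frac{10}B\Big)N\sqrt{\sigma/L}\Big).$$

For one smooth strongly convex function with inverse condition number $q'$, in sufficiently high dimension, no deterministic method guarantees a distance below $(1-\sqrt{q'})^NR$ (Drori and Taylor, 2022). The choice $F(u,x)=u_1+\frac\sigma2\|x\|^2$ gives this class with $q'=q/(1+q)$. Hence our exponent is optimal in the limit $\sqrt q\,\ln(n+1)\to0$.

## 5. The Number of Components

The hypothesis of Theorem 4.2 cannot be made independent of $n$.

**Proposition 5.1.** *If $N\ge2$ and $\ln n\ge10N\ln(2N)$, then $\mathcal E(N,n)\ge(1-2/N)/(2t_N^2)=(2-o(1))/N^2$.*

Thus the range $\ln n=o(N)$ is the largest possible up to a factor of order $\ln N$.

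## 6. Conclusion

For subexponentially many components, composition with a known monotone convex function does not change the leading term of the Jacobian complexity. Our results concern this term only. The thresholds in Theorems 4.2 and 4.3 are far too large for practical use, and we have not bounded the cost of the auxiliary problems. Two questions remain open: whether a simple method attains the constant 1 with a small remainder, and what happens when $\ln n$ lies between $N$ and $N\ln N$.

## Appendix A. Proofs

We first recall why (5) holds. The model $m_k(x)=F(f^{z_k}(x),x)$ is convex and lies below $\varphi$. By (2) and (3), $\varphi(y_k)\le m_k(y_k)+\frac12\|y_k-z_k\|^2$. Using $t_k^2-t_k=t_{k-1}^2$ and then the strong convexity of the subproblem,

$$\begin{aligned}t_k^2\varphi(y_k)-t_{k-1}^2\varphi(y_{k-1})&\le t_km_k(x_k)+\tfrac12\|x_k-x_{k-1}\|^2\\&\le t_k\varphi(w)+\tfrac12\|x_{k-1}-w\|^2-\tfrac12\|x_k-w\|^2.\end{aligned}$$

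Summing over $k$ gives (5).

### A.1. Proof of Lemma 3.1

Put $d_j=x_j-x_{j-1}$, $G_j=-d_j/a_j=\nabla g(z_j)+s_j$, $b=(1-2\theta)A$ and $V_j=A_j(g^{z_j}+h)(y_j)$. Then $A_j(y_j-z_j)=-\alpha_ja_j^2G_j$, and $\alpha_ja_j^2=b$ for $1<j<B$. By convexity,

$$V_j\le A_{j-1}(g^{z_j}+h)(y_{j-1})+a_j(g^{z_j}+h)(\bar x_j). \tag{10}$$

*First step.* Since $\bar x_1=x_1$, we have $V_1\le A(g+h)(y)+a_1\ell_1(\bar x_1)$.

*Inner steps.* Let $1<j<B$. Put $\delta=\nabla g(z_j)-\nabla g(z_{j-1})$ and $\kappa=\langle s_j-s_{j-1},d_j\rangle\ge0$. The affine function $g^{z_j}-g^{z_{j-1}}$ has gradient $\delta$, and by (2) it is at most $-\frac12\|\delta\|^2$ at $z_{j-1}$. Thus

$$\begin{aligned}A_{j-1}(g^{z_j}-g^{z_{j-1}})(y_{j-1})&\le-\tfrac A2\|\delta\|^2-\alpha_{j-1}a_{j-1}^2\langle\delta,G_{j-1}\rangle\\&\le\tfrac b2\|G_{j-1}\|^2-\tfrac b2\|G_{j-1}+\delta\|^2+\chi_j.\end{aligned}$$

Here $\chi_j=0$ for $j\ge3$. For $j=2$ the additional term is $-\theta A(\|\delta\|^2+\langle\delta,G_1\rangle)$, so we may take $\chi_2=\frac{\theta A}4\|G_1\|^2$.

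Since $G_{j-1}+\delta=G_j-(s_j-s_{j-1})$,

$$\tfrac b2\|G_{j-1}+\delta\|^2\ge\tfrac b2\|G_j\|^2+\alpha_ja_j\kappa.$$

Convexity and the inequality $h(x_{j-1})\le h(x_j)-\langle s_{j-1},d_j\rangle$ give $h(\bar x_j)\le h(x_j)-(1-\alpha_j)\langle s_{j-1},d_j\rangle$. Equivalently,

$$(g^{z_j}+h)(\bar x_j)\le\ell_j(\bar x_j)+(1-\alpha_j)\kappa.$$

We substitute these three bounds into (10). As $\alpha_j\ge\frac12$, the terms in $\kappa$ can be dropped:

$$V_j+\tfrac b2\|G_j\|^2\le V_{j-1}+\tfrac b2\|G_{j-1}\|^2+a_j\ell_j(\bar x_j)+\chi_j.$$

*Last step.* The upper bound in (2), together with $b\le A$ and (10), gives

$$\begin{aligned}A_{B-1}(g+h)(y_{B-1})&\le V_{B-1}+\tfrac b2\|G_{B-1}\|^2,\\ A^+(g+h)(y_B)&\le A_{B-1}(g^{z_B}+h)(y_{B-1})+a_B\ell_B(\bar x_B)+\tfrac{1-\theta}2\|d_B\|^2.\end{aligned}$$

Adding all steps and using $\frac b2+\frac{\theta A}4\le(\frac12-\frac\theta4)a_1^2$, we obtain

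$$\begin{aligned}&A^+(g+h)(y_B)+A_{B-1}(g-g^{z_B})(y_{B-1})\\&\qquad\le A(g+h)(y)+\sum_ja_j\ell_j(\bar x_j)+\big(\tfrac12-\tfrac\theta4\big)\big(\|d_1\|^2+\|d_B\|^2\big).\end{aligned}$$

Since $a_j\nabla\ell_j=-d_j$,

$$a_j\ell_j(\bar x_j)=a_j\ell_j(w)+\tfrac12\|x_{j-1}-w\|^2-\tfrac12\|x_j-w\|^2-(\alpha_j-\tfrac12)\|d_j\|^2.$$

After this substitution, every $\|d_j\|^2$ has coefficient at most $-\theta/4$. The bound $\Delta^2\le B\sum_j\|d_j\|^2$ finishes the proof. ∎

### A.2. Proof of Lemma 3.2

The functions $H(\cdot,y)$ and $\Gamma_j$ are finite and convex. They are non-decreasing, grow by at most $t$ along $t\mathbf 1$, and satisfy (7). Their subgradients are therefore non-negative, have $\ell_1$-norm at most 1, and lie within $\ell_1$-distance $\varepsilon$ of $\bar\lambda$. In particular, $g$ is 1-smooth, $0\le\nu_j\le\lambda$ and $\|\nu_j\|_1\le2\varepsilon$.

Each $e_i$ is 1-smooth with $e_i(c)=0$ and $\nabla e_i(c)=0$. Hence $0\le e_i(w)\le\frac12\|w-c\|^2$.

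Put $T_j=A^+-A_j$ and $Q=W^2/A^+$. By (6), $Q\le2B^2$, so $\varepsilon Q\le\frac14$. All points $x_j$ and $\bar x_j$ are within $\Delta$ of $x$, and $A_jz_j=Ay+\sum_{k<j}a_k\bar x_k+a_jx_{j-1}$. Therefore

$$\|A_jz_j+T_jx_B-A^+c\|\le W\Delta\quad(1\le j\le B),\qquad A^+\|y_B-c\|^2\le Q\Delta^2. \tag{11}$$

*The endpoints.* The choice of $\lambda$ gives $(g+h)(y)\le\psi(y)$. By (7) and (11),

$$A^+(\psi-g-h)(y_B)\le2\varepsilon A^+\|e(y_B)\|_\infty\le\varepsilon Q\Delta^2. \tag{12}$$

*The lower models.* We have $\Gamma_j(0)=h(x_j)-\langle s_j,x_j\rangle$ and $\psi(w)-\langle s_j,w\rangle\ge\Gamma_j(e(w))$. Also $0\le\lambda-\nu_j\le\lambda_j$, $e\ge0$ and $e\ge e^{z_j}$. It follows that

$$\psi(w)-h(x_j)-\langle s_j,w-x_j\rangle\ge\langle\lambda_j,e(w)\rangle\ge\langle\lambda-\nu_j,e^{z_j}(w)\rangle.$$

Summing with weights $a_j$ gives

$$\sum_ja_j\ell_j(w)\le W\psi(w)+r(w). \tag{13}$$

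*The correction.* Projection onto $\mathcal X$ does not increase the distance to $w$. Hence

$$\tfrac12\|x^+-w\|^2\le\tfrac12\|x_B-w\|^2-r(w)+C,\qquad C:=r(x_B)+\tfrac12\|\nabla r\|^2. \tag{14}$$

Let $p_{ji}=\|\nabla e_i(z_j)\|$. Since $\sum_{j,i}a_j\nu_{ji}\le2\varepsilon W$, the Cauchy–Schwarz inequality yields

$$C\le\sum_{j,i}\nu_{ji}C_{ji},\qquad C_{ji}:=a_j\big[e_i^{z_j}(x_B)+\varepsilon Wp_{ji}^2\big].$$

Let $j<B$ and write $p=p_{ji}$. The affine function $e_i^{z_j}$ is non-negative at $z_j$, and by (2) it is at most $-p^2/2$ at $c$. Thus (11) gives

$$T_je_i^{z_j}(x_B)\le A^+e_i^{z_j}(c)-A_je_i^{z_j}(z_j)+pW\Delta\le-\tfrac12A^+p^2+pW\Delta.$$

Moreover, $T_j\varepsilon W\le\varepsilon QA^+\le A^+/4$ and $a_j/T_j\le a_j/a_B\le2$. Hence

$$C_{ji}\le\frac{a_j}{T_j}\Big(-\tfrac14A^+p^2+pW\Delta\Big)\le2Q\Delta^2.$$

For $j=B$, the identity $A^+y_B=A_{B-1}y_{B-1}+a_Bx_B$ gives

$$a_Be_i^{z_B}(x_B)=A^+e_i^{z_B}(y_B)-A_{B-1}e_i^{z_B}(y_{B-1})\le\tfrac12Q\Delta^2+A_{B-1}(e_i-e_i^{z_B})(y_{B-1}).$$

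By (11), $p_{Bi}\le\|z_B-c\|\le W\Delta/A^+$. So $a_B\varepsilon Wp_{Bi}^2\le\varepsilon Q^2\Delta^2\le\frac14Q\Delta^2$.

We sum these bounds, using $\|\nu_j\|_1\le2\varepsilon$, $\nu_B\le\lambda$ and $e\ge e^{z_B}$:

$$C\le\big(4(B-1)+\tfrac32\big)\varepsilon Q\Delta^2+A_{B-1}(g-g^{z_B})(y_{B-1}). \tag{15}$$

Now insert (12)–(15) into Lemma 3.1. The terms $r(w)$ and $A_{B-1}(g-g^{z_B})(y_{B-1})$ cancel. The remaining errors total at most $4B\varepsilon Q\Delta^2\le\Delta^2/(8B^2)$. This leaves $\Delta^2/(8B^2)$ on the left, and $\|\bar x-x\|\le\Delta$. ∎

### A.3. Proof of Proposition 4.1

*Smoothing.* The function $F\square S$ is jointly convex and is an infimum of translates of $F$. It inherits monotonicity, inequality (3) and the modulus of continuity of $F$. It is therefore admissible as soon as it is finite at one point.

Admissibility gives $F(u,x)-F(u-v,x)\le\max\{0,v_1,\dots,v_n\}\le S_\mu(v)$. Together with $S_\mu(0)=\mu\omega$, this proves (8). The function $S_\mu$ is non-decreasing in $\mu$, hence so is $F_\mu$.

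The second derivative of $S_\mu$ in direction $v$ is at most $\|v\|_\infty^2/\mu$. Writing $F_\mu(u,x)=\inf_{u'}\{F(u',x)+S_\mu(u-u')\}$, we see that

$$t\mapsto F_\mu(u+tv,x)-t^2\|v\|_\infty^2/(2\mu)$$

is an infimum of concave functions, and so is concave. Being also convex, $F_\mu(\cdot,x)$ is differentiable, with

$$0\le F_\mu(u+v,x)-F_\mu(u,x)-\langle\nabla_uF_\mu(u,x),v\rangle\le\frac{\|v\|_\infty^2}{2\mu}. \tag{16}$$

Thus $\nabla_uF_\mu$ is a uniform limit of continuous difference quotients, and is continuous. As $\lambda(0)=\bar\lambda$, a suitable $\tau$ exists in step 4.

*Confinement.* Suppose that $\hat\lambda=\nabla_uF_\mu(\hat u,\hat y)$ satisfies $\|\hat\lambda-\bar\lambda\|_1\le\varepsilon$. Then $\langle\bar\lambda,v\rangle+\varepsilon\|v\|_\infty\ge\langle\hat\lambda,v\rangle$ for all $v$. Convexity of $F_\mu$ gives

$$H(u,\hat y)\ge F_\mu(\hat u,\hat y)+\langle\hat\lambda,u-\hat u\rangle\qquad\text{for all }u. \tag{17}$$

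Taking $(\hat u,\hat y)=(f(y),y)$ shows that $H$ is finite, and hence admissible. It satisfies (7) because $\langle\bar\lambda,\cdot\rangle+\varepsilon\|\cdot\|_\infty$ is subadditive. So Lemma 3.2 applies. Also $H\le F_\mu$, so $\psi\le\varphi_\mu$.

*Retreat.* Convexity of $f$ gives $f(y')\le u(\tau)$. For any $v\in\mathbb R^n$, we apply in turn (17) at $(u(\tau),y')$, the joint convexity of $H$, and (16):

$$\begin{aligned}A'\varphi_\mu(y')+(1-\tau)A\langle\lambda(\tau),v\rangle&\le A'H\big(u(\tau)+(1-\tau)Av/A',\,y'\big)\\&\le(1-\tau)AF_\mu(f(y)+v,y)+\tau A^+\psi(y^+)\\&\le(1-\tau)A\Big[\varphi_\mu(y)+\langle\bar\lambda,v\rangle+\frac{\|v\|_\infty^2}{2\mu}\Big]+\tau A^+\psi(y^+).\end{aligned}$$

The minimum of $\langle\bar\lambda-\lambda(\tau),v\rangle+\|v\|_\infty^2/(2\mu)$ over $v$ is $-\frac\mu2\|\bar\lambda-\lambda(\tau)\|_1^2$. This equals $-\mu\varepsilon^2/2$ whenever $\tau<1$. Hence

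$$A'\varphi_\mu(y')+\tfrac12(1-\tau)A\mu\varepsilon^2\le(1-\tau)A\varphi_\mu(y)+\tau A^+\psi(y^+).$$

Add $\tau$ times the inequality of Lemma 3.2. Using $\psi\le\varphi_\mu$ and $\|x'-w\|^2\le(1-\tau)\|x-w\|^2+\tau\|x^+-w\|^2$, we get (9).

The formula for $A'y'$ follows from $A^+y^+=Ay+W\bar x$. The two additional calls are at $y$ and $y^+$. ∎

### A.4. Proof of Theorem 4.2

Consider the potential

$$P=A\big(\varphi_\mu(y)-\varphi_\mu(x^\star)\big)+\tfrac12\|x-x^\star\|^2.$$

By (5), $P\le R^2/2$ before the first round. By (9), each round lowers it by at least $(1-\tau)A\mu\varepsilon^2/2$.

By (6), a round increases $\sqrt A$ by at most $B$. So $N/(2B)\le\sqrt A\le N$ throughout. Then (8) gives $P\ge-A\mu\omega\ge-R^2/B$, and the total decrease of $P$ is at most $R^2$. Since $A\mu\ge R^2/(4B^3\omega)$,

$$\sum_{k=1}^K(1-\tau_k)\le\frac{8B^3\omega}{\varepsilon^2}=2^{15}B^{13}\omega\le\frac N{B^2}.$$

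Also $K\ge\frac NB(1-\frac4B)-2$ and $2\le N/B^2$. Therefore $\sum_k\tau_k\ge\frac NB(1-\frac6B)$.

Since $\sqrt A\ge N/(2B)\ge B^2$, inequality (6) implies $\sqrt{A+W}\ge\sqrt A+(B-6)/\sqrt2$. By concavity of the square root, a round increases $\sqrt A$ by at least $\tau(B-6)/\sqrt2$. The final weight thus satisfies $2A\ge(1-6/B)^4N^2$. Finally, (8) and $P\le R^2/2$ give

$$\varphi(y)-\varphi^\star\le\frac{R^2}{2A}+\mu\omega\le\Big[\Big(1-\frac6B\Big)^{-4}+\frac1B\Big]\frac{R^2}{N^2}.\qquad∎$$

### A.5. Proof of Theorem 4.3

If $N<N_0$, then $N\sqrt q\le\sqrt2$ and $x_0$ satisfies the bound. Assume $N\ge N_0$, and translate so that $x^\star=0$.

By (6), $2(B-5)\sqrt q\le\gamma\le2B\sqrt q$. The hypothesis then gives

$$\gamma\le B^{-3},\qquad8B\omega\gamma\le\varepsilon^2. \tag{18}$$

Put $\bar\gamma=(1-1/B)\gamma$ and $\phi(w)=\varphi_\mu(w)-\varphi^\star-\frac q2\|w\|^2$. Since $\varphi$ is $q$-strongly convex, (8) gives $\phi\ge0$ on $\mathcal X$ and $A\phi(0)\le\rho/B$. With $p=A\phi(y)$ and $D=\frac12\|x\|^2$, we prove by induction that

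$$p+(1-\bar\gamma)D\le\rho. \tag{19}$$

Initially $t_{N_0}^2\ge A$, so (5) and (8) give $p+D\le R^2/2+R^2/B\le\rho$.

Suppose that (19) holds before a round. The function $\tilde F$ is admissible by Assumption 3. Its smoothed objective is $\phi(w)+q\langle x,w\rangle$ up to an additive constant. We apply (9) at $w=0$. The constants cancel, and the linear terms contribute $\tau qW\langle x,\bar x\rangle$ to the left side. Since $qW=\gamma/2$, (18) gives

$$\frac\gamma2\langle x,\bar x\rangle+\frac{\|\bar x-x\|^2}{8B^2}\ge(\gamma-B^2\gamma^2)D\ge\bar\gamma D.$$

With $p'=A\phi(y')$ and $D'=\frac12\|x'\|^2$, we obtain

$$(1+\tau\gamma)p'+D'+(1-\tau)\frac{\rho\varepsilon^2}{2B\omega}\le p+(1-\tau\bar\gamma)D+\frac{\gamma\rho}B.$$

By (19), $D\le2\rho$ and the right side is at most $2\rho$, so $p'\le2\rho$. By (18), $\gamma p'+\bar\gamma D\le4\gamma\rho\le\rho\varepsilon^2/(2B\omega)$. The gain from retreating therefore covers the missing fraction $1-\tau$ of the contraction:

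$$(1+\gamma)p'+D'\le p+(1-\bar\gamma)D+\gamma\rho/B\le(1+\gamma/B)\rho.$$

As $(1-\bar\gamma)(1+\gamma)\ge1$, it follows that

$$p'+(1-\bar\gamma)D'\le(1-\bar\gamma)(1+\gamma/B)\rho\le\rho\exp(-(1-2/B)\gamma).$$

Lowering $\mu$ for the next round cannot increase $p'$. This proves (19).

At the end, $\|x\|^2\le4\rho=4R^2\exp(-(1-2/B)\gamma K)$. We have $1-\frac{10}B\le(1-\frac2B)\frac{B-5}{B+3}\le1$ and $2\sqrt q\,(N_0+B+3)\le3$. Hence

$$(1-2/B)\gamma K\ge2(1-10/B)N\sqrt q-3.$$

The claim follows from $4\exp(3)<81$. ∎

### A.6. Proof of Proposition 5.1

The sequence $\eta_k$ below obeys the recursion used by Drori (2017). We smooth by infimal convolution, as do Guzmán and Nemirovski (2015).

Let $M=(2N)^{10}$, $\delta=1/(4N^4)$ and $F(u,x)=\max_iu_i$. Let $\mathcal X$ be the unit Euclidean ball of $\mathbb R^{(N+1)\times M}$, with $x_0=0$ and $R=1$. Components can be repeated, so it suffices to treat $n=M^N$.

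*Parameters.* Set $\eta_N=(1-1/N)/(2t_N^2)$, and define $\eta_{N-1},\dots,\eta_0$ by $\eta_k=(1-\frac1{2t_k})\eta_{k-1}$. For $k\le N$, put $b_k=\sqrt{\eta_{k-1}/t_k}$ and $\xi_k=t_kb_k$. Then

$$\eta_{k-1}-\eta_k=\tfrac12b_k^2,\qquad\xi_k^2=2t_k^2\eta_k-2t_{k-1}^2\eta_{k-1}.$$

Also put $\xi_{N+1}=N^{-1/2}$ and $b_{N+1}=\eta_N\sqrt N$. Thus $\sum_k\xi_k^2=1$ and $\sum_{k\le N}b_k^2\le1$. For all $k\le N+1$, we have $b_k\le1$ and $b_k\xi_k=\eta_{k-1}$.

*The instance.* Fix a word $\pi\in\{1,\dots,M\}^{N+1}$ and write $x_{(j)}=x_{j,\pi_j}$. For $1\le r\le N+1$, let

$$P_r(w)=\max\Big\{\sum_{j<r}b_j(w_{(j)}-\delta)_+,\ 2\|w\|-2\Big\},\qquad E_r(x)=\min_w\big\{P_r(w)+\tfrac12\|w-x\|^2\big\}.$$

The Moreau envelope $E_r$ is 1-smooth, and its gradient at $x$ is $x-w$, where $w$ is the minimizer.

The components are indexed by $(s_2,\dots,s_{N+1})\in\{1,\dots,M\}^N$. Put $s_1=\pi_1$, let $r(s)$ be the length of the longest common prefix of $s$ and $\pi$, and define

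$$f_s(x)=\eta_0-\sum_{j=1}^{N+1}b_jx_{j,s_j}+E_{r(s)}(x).$$

Let $\tilde x\in\mathcal X$ have entries $\tilde x_{(j)}=\xi_j$ and zeros elsewhere. Obtain a trial point $w$ by lowering $\tilde x_{(j)}$ by $b_j$ for each $j<r$. This gives $E_r(\tilde x)\le\sum_{j<r}(b_j\xi_j-\frac12b_j^2)$. With $r=r(s)$, we get $f_s(\tilde x)\le\eta_{r-1}-b_r\xi_r=0$. Thus $\varphi^\star\le0$.

On the other hand, $P_{N+1}(w)\ge\sum_{j\le N}b_j(w_{(j)}-\delta)$. Whenever $x_{(N+1)}\le\delta$, this implies

$$\varphi(x)\ge f_\pi(x)\ge\eta_N-(N+1)\delta\ge\frac{1-2/N}{2t_N^2}. \tag{20}$$

*What a call reveals.* Say that $x$ *touches* level $j$ if $\|x\|<4$ and $x_{(j)}>\delta$. Suppose that $x$ touches no level $j\ge k$, and let $w$ be the minimizer defining $E_k(x)$.

- If $\|x\|\ge4$, then $\|w\|\ge2$, because $P_k$ is 2-Lipschitz. Hence $P_r(w)=2\|w\|-2$ for all $r$.
- If $\|x\|<4$, then $w_{(j)}\le\delta$ for all $j\ge k$. Otherwise, replacing that entry by $\delta$ would improve $w$.

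In both cases $P_r(w)=P_k(w)$ for $r\ge k$. Since $P_r\ge P_k$, the functions $E_r$ and $E_k$ have the same value and gradient at $x$. A call at $x$ therefore returns the same answer for $f$ as for the mapping $f^{[k]}$ in which $r(s)$ is replaced by $\min\{r(s),k\}$. This mapping depends only on $\pi_1,\dots,\pi_k$.

Draw $\pi$ uniformly at random. Run any deterministic method, answering its $k$-th call with $f^{[k]}$, and regard its output as point number $N+1$. Point $k$ is independent of $\pi_k,\dots,\pi_{N+1}$. A point of norm below 4 has at most $16/\delta^2=256N^8$ entries above $\delta$. So the probability that some point $k$ touches some level $j\ge k$ is at most $256N^8(N+1)^2/M<1$.

Choose $\pi$ for which this does not happen. All answers then agree with $f$, and the output satisfies (20). ∎
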